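# One Telescoping Sum Suffices for Sparse and Dense Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the guarantee $f(x)\le(1+\delta)f(x^*)+\varepsilon$ of Axiotis and Sviridenko for logistic regression has a short proof, with the same algorithms, step sizes and rates. A single telescoping sum bounds both the sparsity and the number of iterations of their greedy coordinate descent. The proof does not use stability of the Hessian and does not divide the run into phases. The same argument proves their gradient descent theorem without its second order robustness hypothesis.

## 1 Introduction

Logistic regression is a standard tool for classification, and it is usually trained with first-order methods. Its loss is smooth but not strongly convex, so the textbook analysis gives an error of $O(1/T)$ after $T$ steps. Much more is true on nearly separable data, if the learning rate grows as the loss shrinks. Axiotis and Sviridenko (2023), henceforth [AS], proved that for an arbitrary fixed solution $x^*$, gradient descent and greedy coordinate descent reach
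$$f(x)\le(1+\delta)f(x^*)+\varepsilon \tag{1}$$
in a number of iterations proportional to $\delta^{-1}+\log\frac{f(x^0)-f(x^*)}{\varepsilon}$. Their analysis combines two properties. *Multiplicative smoothness* bounds the Hessian by the loss, and *second order robustness* says that the Hessian changes by at most a factor of two within a small ball.

The first property goes back at least to Ji and Telgarsky (2018), who used it to prove a descent inequality for the logistic loss. Wu et al. (2024) obtain such an inequality from the smoothness of $\log f$. Vaswani et al. (2026) derive one for general functions and norms, valid in a small ball, by first controlling the gradient and the growth of the loss.

Another line of work studies other step size rules. Vaswani and Babanezhad (2025) analyze Armijo line search. Their general theorem follows the argument of [AS], and their separate bound against a fixed solution requires $f(x^*)\le\varepsilon$. Zhang et al. (2026) and Kale et al. (2026) prove fast rates for separable data. These results do not address sparsity, and we know of no proof of the sparse theorem of [AS] other than the original.

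**Our work.** We reprove all the theorems and corollaries of [AS], under the same numbering, with explicit constants. Two observations shorten the analysis.

First, along a descent direction the loss stays below its current value until the slope vanishes. The curvature bound at the current point therefore holds for the whole step, and no Hessians need to be compared.

Second, a step that lowers the error $\Delta=f(x)-f(x^*)$ by $d$ can be charged
$$\frac{d\,f(x)}{\Delta^2}=\frac d\Delta+\frac{d\,f(x^*)}{\Delta^2}.$$
Both terms telescope, the first to a logarithm and the second to $1/\delta$.

These devices have precedents. Bounding curvature on a sublevel set is classical, and Ji and Telgarsky (2018) do so for the logistic loss. A similar one-dimensional argument appears in Podlipnova et al. (2026, Lemma H.1). Telescoping $1/\Delta$ is standard (Nesterov, 2004), and Vankov et al. (2024, Theorem 3.2) combine it with $\log\Delta$ for $(L_0,L_1)$-smooth functions. Our contribution is to reduce the theorems of [AS], including the sparse one, to these two facts. Table 1 shows what is removed.

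*Table 1: The two proofs of the sparse theorem (Theorem 4.1).*

| Task | [AS] | This paper |
|---|---|---|
| Descent | Multiplicative smoothness and Hessian stability in a ball | Multiplicative smoothness on a line |
| Gradient bound | Two alternative bounds, carried through two lemmas | One inequality |
| Convergence | Two phases, each with its own recurrence | One sum |
| Counting | Three classes of iterations, analyzed separately | The same sum |

### 1.1 Sparse logistic regression

In feature selection one also wants a solution with few non-zero entries. For bounded data, the greedy analysis of Shalev-Shwartz et al. (2010) gives additive error $\varepsilon$ with $O(\|x^*\|_1^2\,m/\varepsilon)$ features, where $m$ is the number of examples. Under guarantee (1), [AS] reduce this to $O(\|x^*\|_1^2(\delta^{-1}+\log(m/\varepsilon)))$, using a weighted greedy rule that favors features already in use.

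**Our work.** We put the weights of this rule directly into the convexity inequality, one coordinate at a time. This gives a bounded sum with one term per iteration. A term equals $1$ when a feature is added, which bounds the sparsity. No term is very small, which bounds the running time.

## 2 Preliminaries

**Notation.** We write $e_i$ for the $i$-th basis vector, $\|x\|_p$ for the $\ell_p$ norm, and $\|x\|_0$ for the size of the support $\operatorname{supp}(x)$. After absorbing the labels into the rows of the data matrix $A\in[-M,M]^{m\times n}$, where $M>0$, the logistic loss is
$$f(x)=\sum_{k=1}^m\ell((Ax)_k),\qquad \ell(z)=\log(1+e^{-z}).$$

**Smoothness and convexity.** Throughout, $f:\mathbb R^n\to\mathbb R_{>0}$ is convex and twice differentiable. We use convexity only in the form
$$f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle.$$
For $\mu>0$, we call $f$ *$\mu$-multiplicatively smooth along $v$* if $v^\top\nabla^2f(y)\,v\le\mu f(y)$ for all $y$.

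**Iterates.** Fix $x^*\in\mathbb R^n$, not necessarily optimal, together with $\delta\in(0,1)$ and $\varepsilon>0$. For iterates $x^0,x^1,\dots$, put
$$f_t=f(x^t),\qquad f_*=f(x^*),\qquad \Delta_t=f_t-f_*,\qquad d_t=f_t-f_{t+1}.$$
Let $T$ be the first $t$ for which $x^t$ satisfies (1), with $T=\infty$ if there is none. None of the algorithms below ever increases the loss, so (1) continues to hold after time $T$.

There is nothing to prove if $T=0$. We therefore assume $T\ge1$, so that $\Delta_0>\varepsilon$, and set
$$\Lambda=\frac1\delta+\log\frac{\Delta_0}{\varepsilon}>1,\qquad I=\{t\ge0:\ t+1<T\}.$$
Thus $I$ consists of the $T-1$ iterations before the last one.

## 3 Logistic Regression Analysis via Telescoping

We begin with the only property of the logistic loss that we need. It is well known.

**Lemma 3.1 (Derivatives of the logistic loss).** *For all $x,v\in\mathbb R^n$, the logistic loss satisfies*
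$$|\langle\nabla f(x),v\rangle|\le\|Av\|_\infty f(x),\qquad 0\le v^\top\nabla^2f(x)\,v\le\|Av\|_\infty^2f(x).$$

*Proof.* With $p=1/(1+e^z)$ we have $\ell'(z)=-p$, $\ell''(z)=p(1-p)$ and $\ell(z)=-\log(1-p)\ge p$. Hence $0\le\ell''\le|\ell'|\le\ell$. Apply the chain rule and sum over the examples. ∎

**Descent.** The next lemma makes second order robustness unnecessary.

**Lemma 3.2 (Descent along a line).** *Let $f$ be $\mu$-multiplicatively smooth along $v$, and let $a=\langle\nabla f(x),v\rangle$. If $0\le\eta\le1/(\mu f(x))$, then*
$$f(x-\eta av)\le f(x)-\eta a^2/2.$$

*Proof.* The claim is trivial for $a=0$ and is unchanged by negating $v$, so assume $a>0$. Put $h(r)=f(x-rv)$ and $L=\mu f(x)$. Let $\tau\in(0,\infty]$ be the first positive zero of $h'$.

Since $h'(0)=-a<0$, the function $h$ decreases up to $\tau$. On this interval $h''\le\mu h\le L$, and so
$$h'(r)\le-a+Lr.$$
In particular $\tau\ge a/L\ge\eta a$. Integrating over $[0,\eta a]$ gives
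$$h(\eta a)-h(0)\le-\eta a^2+L\eta^2a^2/2\le-\eta a^2/2.\qquad∎$$

**Telescoping.** The last lemma applies to any run that does not increase the loss.

**Lemma 3.3 (Total charge).** *If $d_t\ge0$ for all $t\in I$, then*
$$\sum_{t\in I}\frac{d_t}{\Delta_t}\le\log\frac{\Delta_0}{\varepsilon},\qquad \sum_{t\in I}\frac{d_tf_t}{\Delta_t^2}\le\Lambda.$$

*Proof.* For $t\in I$ we have $0<\Delta_{t+1}=\Delta_t-d_t\le\Delta_t$. Therefore
$$\frac{d_t}{\Delta_t}\le\log\frac{\Delta_t}{\Delta_{t+1}},\qquad \frac{d_tf_*}{\Delta_t^2}\le\frac{f_*}{\Delta_{t+1}}-\frac{f_*}{\Delta_t}.$$
Since $\Delta_{t+1}>\delta f_*+\varepsilon$ throughout $I$, the right sides sum to at most $\log(\Delta_0/\varepsilon)$ and $1/\delta$ respectively. Adding the two bounds and using $f_t=\Delta_t+f_*$ gives the second claim. ∎

## 4 Sparse logistic regression

We recall the algorithm of [AS]. Its parameters are a bound $B>0$ and discounts $\lambda_t\in(0,1]$.

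> **Algorithm 1: Greedy coordinate descent.** For $t=0,1,\dots$:
>
> 1. Give coordinate $j$ the weight
> $$\zeta_j^t=\begin{cases}\lambda_t&\text{if }x_j^t=0,\\ 0&\text{if }|x_j^t|\ge B\text{ and }x_j^t\,\nabla_jf(x^t)<0,\\ 1&\text{otherwise.}\end{cases}$$
> 2. Choose $i_t\in\arg\max_j\ \zeta_j^t\,|\nabla_jf(x^t)|$.
> 3. Set $x^{t+1}=x^t-\dfrac{\nabla_{i_t}f(x^t)}{2M^2f(x^t)}\,e_{i_t}$.

Write $\bar B=\max\{\|x^0\|_\infty,\ B+\frac1{2M}\}$. The main theorem is proved in Appendix A.1.

**Theorem 4.1 (Sparse logistic regression).** *Let $f$ be the logistic loss of $A\in[-M,M]^{m\times n}$. Let $x^*\in[-B,B]^n$ have $R=\|x^*\|_1>0$, and let $B_1\in[R/C,R]$ for some $C\ge1$. Run Algorithm 1 from any $x^0$ with $\lambda_t=\min\{B_1/\|x^t\|_1,1\}$, taking $\lambda_t=1$ if $x^t=0$. Then it reaches*
$$f(x^T)\le(1+\delta)f(x^*)+\varepsilon$$
*with sparsity*
$$s:=\max_{t\le T}\|x^t\|_0\le\|x^0\|_0+1+16M^2R^2\Lambda$$
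*after*
$$T\le1+16M^2\bar B^2C^2\max\{s,\|x^*\|_0\}^2\,\Lambda$$
*iterations. An iteration costs one gradient evaluation and $O(m+n)$ further operations.*

[AS] also assume $MR\ge1$ and $MB\ge1$. The additive ones are then absorbed, and $\bar B\le3B/2$ whenever $\|x^0\|_\infty\le3B/2$. This gives their bounds:
$$s\le\|x^0\|_0+O\big(\|x^*\|_1^2M^2\Lambda\big),\qquad T=O\big((s^2+\|x^*\|_0^2)M^2B^2C^2\Lambda\big).$$

Our statement makes explicit two conventions that the original proof uses.

- **Sparsity along the run.** That proof bounds every $\|x^t\|_0$ by the sparsity parameter, so we define $s$ as the maximum. It equals $\|x^T\|_0$ unless an update lands exactly on zero.
- **The initial point.** The printed statement allows any $x^0$, but its proof counts only added features and uses $\|x^0\|_\infty\le B+\frac1{2M}$. Some dependence on $x^0$ is necessary in both bounds. For the sparsity, entries of $x^0$ that belong to zero columns of $A$ never change. For the running time, take $A=(1)$, $x^*=M=B=C=1$, $\delta=\varepsilon=0.1$ and $x^0=-N$. Steps have length at most $1/2$ and (1) forces $x^T>0$, so $T\ge2N$, whereas $\Lambda=O(\log N)$.

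Substituting $R\le B\|x^*\|_0$ and $f(0)=m\log2$ gives the following, where $\widetilde O$ hides polylogarithmic factors in $m$ and $n$.

**Corollary 4.2.** *Suppose that $M,B,C=\widetilde O(1)$, that $x^*$ is $k$-sparse, and that $\varepsilon<m/2$. Started at $0$, the algorithm of Theorem 4.1 reaches loss at most $1.1f(x^*)+\varepsilon$ with sparsity $\widetilde O(k^2\log\frac m\varepsilon)$ in $\widetilde O(k^4\log^3\frac m\varepsilon)$ iterations.*

The parameters $B,B_1,C$ disappear if the selected weights are reoptimized at each step. As in [AS], this algorithm presupposes that its minima are attained.

> **Algorithm 2: Fully corrective greedy coordinate descent.** Let $S^0=\operatorname{supp}(x^0)$. For $t=0,1,\dots$:
>
> 1. Choose $i_t\in\arg\max_j|\nabla_jf(x^t)|$ and set $S^{t+1}=S^t\cup\{i_t\}$.
> 2. Let $x^{t+1}$ minimize $f$ over the vectors supported in $S^{t+1}$.

**Theorem 4.3 (Fully corrective steps).** *For the logistic loss and any $x^0,x^*\in\mathbb R^n$, Algorithm 2 reaches (1) with*
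$$T\le2+4M^2\|x^*\|_1^2\Lambda,\qquad \|x^T\|_0\le\|x^0\|_0+T.$$
*An iteration costs one gradient evaluation, one logistic regression on at most $\|x^0\|_0+T$ variables, and $O(m+n)$ further operations.*

The proof is in Appendix A.2.

## 5 Dense logistic regression

When sparsity is not required, new coordinates need no discount.

**Corollary 5.1 (Dense logistic regression).** *For the logistic loss, any $x^0$ and any $x^*\in[-B,B]^n$, Algorithm 1 with $\lambda_t=1$ reaches (1) with*
$$T\le1+16n^2M^2\bar B^2\Lambda,\qquad \|x^T\|_\infty\le\bar B.$$

If $MB\ge1$ and $\|x^0\|_\infty\le B+\frac1{2M}$, these are the bounds $T=O(n^2M^2B^2\Lambda)$ and $\|x^T\|_\infty\le B+\frac1{2M}$ of [AS].

**Gradient descent.** The last theorem concerns general functions. In [AS] it has the additional hypothesis that $f$ is $\gamma$-second order robust. Here $\gamma$ is only a parameter of the step size.

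**Theorem 5.2 (Gradient descent).** *Let $f:\mathbb R^n\to\mathbb R_{>0}$ be convex, twice differentiable, and $\mu$-multiplicatively smooth along every $\ell_2$ unit vector. Let $\gamma\ge0$, let $x^0,x^*\in\mathbb R^n$, and put $R=\|x^0-x^*\|_2$. Then gradient descent with step size*
$$\eta_t=\min\left\{\frac1{2\mu f(x^t)},\ \frac1{\gamma\|\nabla f(x^t)\|_2}\right\},$$
*where $1/0=\infty$, reaches (1) after*
$$T\le1+4\mu R^2\left(\frac1\delta+\log\frac{\Delta_0}\varepsilon\right)+2\gamma R\log\frac{\Delta_0}\varepsilon$$
*iterations. In particular, if $\gamma\le2\sqrt\beta$ and $\mu\le\beta/m$, then*
$$T\le1+\frac{4\beta R^2}{m}\Lambda+4\sqrt\beta R\log\frac{\Delta_0}\varepsilon.$$

Both results are proved in Appendix B. One may always take $\gamma=0$, which removes the last term of the bound. By Lemma 3.1, the theorem applies to the logistic loss with $\mu$ equal to the largest squared $\ell_2$ norm of a row of $A$.

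## A Deferred Proofs from Section 4

### A.1 Proof of Theorem 4.1

Fix $t<T$. Drop the index $t$ from $x^t,\lambda_t,\zeta^t,i_t$, and put $g=\nabla f(x)$. Lemmas 3.1 and 3.2, with $v=e_i$ and $\mu=M^2$, give
$$g_i^2\le4M^2d_tf_t. \tag{2}$$

Every coordinate $j$ satisfies
$$\lambda\,g_j(x_j-x_j^*)\le\zeta_j|g_j|\,\big(\lambda|x_j|+|x_j^*|\big).$$
This is immediate if $x_j=0$ or $\zeta_j=1$. If $\zeta_j=0$, then $g_jx_j<0$ and $|x_j|\ge|x_j^*|$, so the left side is at most zero. Summing over $j$, and using convexity and the choice of $i$, we get
$$\lambda\Delta_t\le\zeta_i|g_i|\,\big(\lambda\|x\|_1+\|x^*\|_1\big). \tag{3}$$

In particular $\zeta_i>0$. The last factor in (3) is at most $B_1+R\le2R$. Squaring (3), and then applying (2) and Lemma 3.3, gives
$$\boxed{\ \sum_{t\in I}\left(\frac{\lambda_t}{\zeta_{i_t}^t}\right)^2\le16M^2R^2\sum_{t\in I}\frac{d_tf_t}{\Delta_t^2}\le16M^2R^2\Lambda.\ } \tag{4}$$

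**Sparsity.** The support grows only when $x_i=0$, and then the term on the left of (4) equals $1$. Allowing one more feature for the last iteration, we get $s\le\|x^0\|_0+1+16M^2R^2\Lambda$.

**Iterations.** By Lemma 3.1, a step has length at most $1/(2M)$. Since $\zeta_i>0$, the step is directed toward zero whenever $|x_i|\ge B$. By induction,
$$\|x^t\|_\infty\le\bar B\qquad\text{for all }t\le T. \tag{5}$$
Each term on the left of (4) is at least $\lambda_t^2$, and
$$R/\lambda_t\le C\max\{\|x^t\|_1,R\}\le C\bar B\max\{s,\|x^*\|_0\}.$$
Hence (4) gives $T-1\le16M^2\bar B^2C^2\max\{s,\|x^*\|_0\}^2\Lambda$, which is finite because $s\le n$.

Finally, evaluating the gradient also produces $Ax$, after which the loss and the update take $O(m+n)$ operations. ∎

### A.2 Proof of Theorem 4.3

Put $g=\nabla f(x^t)$. A step along $e_{i_t}$ is a candidate in the minimization defining $x^{t+1}$. So, as in (2), $\|g\|_\infty^2\le4M^2d_tf_t$.

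For $t\ge1$, optimality on $S^t$ gives $\langle g,x^t\rangle=0$, and convexity then gives $\Delta_t\le\|g\|_\infty\|x^*\|_1$. This step is the same as in Shalev-Shwartz et al. (2010) and [AS]. Thus
$$1\le4M^2\|x^*\|_1^2\,\frac{d_tf_t}{\Delta_t^2}\qquad\text{for }t\in I\setminus\{0\}.$$
Summing with Lemma 3.3 bounds $T-2$. Each iteration adds at most one feature. ∎

## B Deferred Proofs from Section 5

### B.1 Proof of Corollary 5.1

The derivations of (2), (3) and (5) hold for any $\lambda_t\in(0,1]$. With $\lambda_t=1$, (3) and (5) give $\Delta_t\le2n\bar B|g_i|$. By (2),
$$1\le16n^2M^2\bar B^2\,\frac{d_tf_t}{\Delta_t^2}.$$
Sum over $I$ using Lemma 3.3. The norm bound is (5). ∎

### B.2 Proof of Theorem 5.2

Let $t\in I$ and $g=\nabla f(x^t)$. By convexity $g\ne0$, since $\Delta_t>0$. Lemma 3.2 with $v=g/\|g\|_2$ gives $\eta_t\|g\|_2^2\le2d_t$. The usual expansion of the distance yields
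$$\|x^{t+1}-x^*\|_2^2-\|x^t-x^*\|_2^2=\eta_t^2\|g\|_2^2-2\eta_t\langle g,x^t-x^*\rangle\le2\eta_t(d_t-\Delta_t)=-2\eta_t\Delta_{t+1}<0.$$
Hence $\|x^t-x^*\|_2\le R$ throughout $I$, and convexity gives $\Delta_t\le R\|g\|_2$. Since $1/\eta_t\le2\mu f_t+\gamma\|g\|_2$,
$$1\le\frac{2d_t}{\eta_t\|g\|_2^2}\le\frac{4\mu d_tf_t}{\|g\|_2^2}+\frac{2\gamma d_t}{\|g\|_2}\le4\mu R^2\,\frac{d_tf_t}{\Delta_t^2}+2\gamma R\,\frac{d_t}{\Delta_t}.$$
Summing over $I$ with Lemma 3.3 gives $T-1\le4\mu R^2\Lambda+2\gamma R\log(\Delta_0/\varepsilon)$. ∎
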